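# No Private Model Is Optimal at Every Quantile: Clipping for Federated Least Squares in Interpolation Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukami, Murata and Niwa bound the loss of a privately trained interpolating model on a $q$-fraction of the data, for all $q\in[0.5,1]$ at once. We ask whether one model can be *optimal* for all $q$ at once. For least squares it cannot. Let $m$ be the smaller of the number of parameters per output and an effective private sample size. Every protocol misses the minimax utility at some $q$ by a factor $\widetilde\Omega(m^{1/7})$, and this exponent is sharp. We also determine the minimax utilities themselves. For noiseless linear regression on $n$ records in dimension $d$, the optimal $(\varepsilon,\delta)$-private training loss is $\widetilde\Theta(\min\{d,n\varepsilon\}^{1/3}/(n\varepsilon))$. Gradient descent with a constant clipping radius attains all these rates, and the lower bounds allow arbitrary interaction among clients.

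## 1 Introduction

In Federated Learning (FL), several clients fit one model while their records stay with them. Their messages can still expose those records, so the messages are commonly required to satisfy Differential Privacy (DP). The usual method clips each per-sample gradient to a radius $C$ and adds Gaussian noise proportional to $C$ (Abadi et al., 2016). For $P$ clients with $n_{\rm loc}$ records each, its excess loss on convex problems is of order
$$\epsilon_{\rm util}:=\frac{\sqrt d}{n_{\rm loc}\sqrt P\,\varepsilon},$$
up to logarithms.

One may hope for more under interpolation, where some parameter fits every record exactly. Fukami et al. (2025) pursue this by tying $C$ to the root-mean-square gradient norm. Their Corollary 1 controls the average loss on a subset containing a $q$-fraction of the records, in terms of quantile-mean ratios of the gradient norms along the trajectory. Their Remark 4 points out that the algorithm does not depend on $q$, so one run serves every level.

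However, a bound that holds at every level need not be the best possible at each. A small radius injects little noise and helps the typical record. A large radius gives the few badly fitted records enough influence to be corrected. We ask whether this conflict is a defect of clipping, which a better algorithm could remove, or a consequence of privacy.

**Main Contributions**

We answer the question for least squares with $k$ outputs per record, which covers linear heads on fixed features and linearized networks. We assume no data distribution, growth condition or bound on quantile-mean ratios. Put
$$M:=n_{\rm loc}\,\varepsilon\sqrt{P/k},\qquad m:=\min\{d/k,\ M\},$$
and consider the levels $q\in[q_0,1]$, where $1-q_0$ is a small constant times $m/M$.

- **Optimal utility at each level (Corollary 1).** We find the minimax loss on the best $q$-fraction. It is $\widetilde\Theta(m^{1/3}/M)$ at $q=1$ and $\widetilde\Theta(1/M)$ at $q=q_0$. For $d\le kM$, the first rate equals $\widetilde\Theta((k/d)^{1/6}\epsilon_{\rm util})$.
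- **Price of serving all levels (Corollary 2).** The best factor within which one protocol can match all these optima is $\widetilde\Theta(m^{1/7})$. For $d\le kM$, optimality at $q_0$ forces the full loss back up to $\widetilde\Omega(\epsilon_{\rm util})$.
- **Constant radii suffice (Corollary 3).** For $d\ge kM$, the worst-case residual tail of any protocol is matched, up to a logarithm, by one constant radius at all thresholds below a constant.

**Related Works**

Asi et al. (2022) obtained fast private rates from interpolation combined with growth conditions. Without growth, they proved a lower bound $\Omega(d/(n\varepsilon))$ for $\delta=0$. For $\delta>0$, their bound is $\Omega(1/(n\varepsilon))$ in dimension one. Das et al. (2023) argued for small clipping radii under interpolation.

The closest rates are those of Arora et al. (2022). For smooth generalized linear models, they showed that privacy costs $\widetilde\Theta(\min\{\sqrt d/(n\varepsilon),(n\varepsilon)^{-2/3}\})$. Their hard dataset gives opposite labels to identical features, so it does not interpolate. Varshney et al. (2022) and Brown et al. (2024) analyzed private gradient methods for regression with sub-Gaussian or Gaussian designs. Chen et al. (2025) studied well-specified models with general covariate distributions. To our knowledge, neither the exponent $1/3$ nor the conflict between quantiles has appeared before.

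Several ingredients of our proofs come from earlier work. Song et al. (2021) related clipping to Huber losses. Brown et al. (2024) coupled clipped and unclipped runs on the event that no clipping occurs; in our coupling only the reference run avoids clipping. The lower bound is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Such arguments were applied to realizable learning of many concepts by Bun et al. (2016), and to large-margin outputs by Ghazi et al. (2021). We bound the Fisher information of a private transcript in the manner of Barnes et al. (2020) and Cai et al. (2024). Liu et al. (2026) use conditional independence, as we do, to allow full interaction.

## 2 Notation and Problem Settings

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $\mathrm{Clip}(x,C):=\min\{1,C/\|x\|\}x$ and $\Lambda:=\log(1/\delta)$. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides powers of $\Lambda$.

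**Objective Function.** Client $p\in[P]$ holds a dataset $D_p$ of $n_{\rm loc}$ records. Together these form $D$, of size $n=Pn_{\rm loc}$. A record is $z=(A_z,y_z)$, where $A_z\in\mathbb R^{k\times d}$, $\|A_z\|\le1$ and $y_z\in\mathbb R^k$. Its residual and loss are
$$\rho_z(x):=\|A_zx-y_z\|,\qquad \ell_z(x):=\rho_z(x)^2/2 .$$
Let $f_q(x)$ be the mean of the $\lceil qn\rceil$ smallest losses. This is the quantity $f_{D^q}$ of Fukami et al. for the best choice of $D^q$. In particular, $f_1$ is the training loss.

**Differential Privacy Constraint.** A *protocol* produces a finite public transcript $\Pi$. At each step, the transcript so far selects a speaker, whose message may depend on that transcript and on its own data and coins. The server is a speaker without data, and its last message is the output $x^{\rm out}\in\mathbb R^d$. Whenever $D,D'$ differ in one record, we require
$$\mathbb P(\Pi(D)\in S)\le e^\varepsilon\,\mathbb P(\Pi(D')\in S)+\delta\quad\text{for all events }S.$$
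This is record-level privacy against an untrusted server (cf. Lowy & Razaviyayn, 2023). For $P=1$ it is central DP.

**Assumption 1** (Interpolation). *Some $x_*$ with $\|x_*\|\le1$ satisfies $A_zx_*=y_z$ for all $z\in D$.*

**Assumption 2** (Parameter range). *$k\le d$, $\varepsilon\le1$, $M\ge1$ and $0<\delta\le2^{-10}/(Pn_{\rm loc}^2)$.*

Assumption 2 is in force throughout. It gives $1\le m\le M\le n$. The unit bounds are a normalization: if $\|A_z\|^2\le L$ and $\|x_*\|\le B$, all losses scale by $LB^2$.

**Definition 1** (Utility and residual tail). *For a protocol $\mathcal A$, let*
$$U_q(\mathcal A):=\sup_D\mathbb E f_q(x^{\rm out}),\qquad T_{\mathcal A}(r):=\sup_D\frac1n\,\mathbb E\,\#\{z\in D:\rho_z(x^{\rm out})>r\},$$
*where $D$ ranges over datasets satisfying Assumption 1. Let $U_q^*:=\inf_{\mathcal A}U_q(\mathcal A)$.*

## 3 Approach and Algorithm

### 3.1 Review of DP-GD

Our upper bounds use the standard full-batch method. What is new is its analysis and the resulting choice of radius.

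---
**Algorithm 1** DP-GD with constant radius $C\in(0,1]$, denoted $\mathcal G_C$

1. Set $R=\lfloor M/(22\Lambda)\rfloor$, $\sigma^2=18R\Lambda/(n_{\rm loc}\varepsilon)^2$ and $x_0=0$.
2. For $t=0,\dots,R-1$:
   - Client $p$ draws $\xi_t^{(p)}\sim N(0,\sigma^2C^2I)$ and sends
   $$g_t^{(p)}=\frac1{n_{\rm loc}}\sum_{z\in D_p}\mathrm{Clip}(\nabla\ell_z(x_t),C)+\xi_t^{(p)}.$$
   - The server sets $x_{t+1}=x_t-\frac1{4P}\sum_pg_t^{(p)}$.
3. Return $x^{\rm out}=\frac1{R+1}\sum_{t=0}^Rx_t$.

---

### 3.2 Our Approach

For the upper bound, we compare Algorithm 1 with a reference run that starts at $x_*$ and receives the same noise. Under interpolation the reference run is, with high probability, never clipped. It therefore agrees with a linear Gaussian process, whose loss is at most about $C^2m/M$. The noise cancels in the difference of the two runs, and the norm of that difference never increases, however often the real run is clipped.

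For the lower bound, we combine two populations. In the smaller one, features share a hidden direction. Fingerprinting shows that a private model can align with this direction only if its norm is large. The larger population consists of hidden random equations with label zero, and a model of large norm violates them. Each equation has a slack coordinate of its own, so the data interpolate exactly although the labels say nothing about the hidden direction.

## 4 Theoretical Analysis

### 4.1 DP Guarantee Analysis

**Theorem 1** (Privacy). *The transcript of Algorithm 1 is $(\varepsilon,\delta)$-DP, whether or not Assumption 1 holds.*

### 4.2 Utility Analysis

**Theorem 2** (Utility of a constant radius). *For all $r\in[C,1]$ and $q\in[1/2,1]$,*
$$T_{\mathcal G_C}(r)\le O\Big(\frac{\Lambda}{CrM}\Big),$$
$$U_q(\mathcal G_C)\le\frac{O(\Lambda^2)}M\left(1+C^2m+\min\Big\{\frac1C,\ \frac1{C^2(1-q)M}\Big\}\right).$$

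Halving the radius extends the tail bound to smaller residuals, but doubles it at larger ones. Our main theorem shows that every protocol faces this exchange.

**Theorem 3** (Trade-off between two thresholds). *There is an absolute constant $c\in(0,1)$ with the following property. Given $r_0,r_1\in(0,1]$, put*
$$\beta_0:=\frac mM,\qquad\beta_1:=\frac1M\min\Big\{m,\frac1{r_0r_1}\Big\}.$$
*For every protocol, there are $i\in\{0,1\}$ and a dataset satisfying Assumption 1 such that, with probability at least $c$, at least $c\beta_in$ records have $\rho_z(x^{\rm out})>cr_i$.*

From now on, fix this $c$ and define
$$q_0:=1-\frac{cm}{2M},\qquad\theta_q:=\max\{(1-q)M,\ m^{1/3}\}.$$

**Corollary 1** (Minimax utility). *For every $q\in[q_0,1]$,*
$$U_q^*=\widetilde\Theta\Big(\frac1M\sqrt{\frac m{\theta_q}}\Big).$$
*The lower bound loses no logarithm. The upper bound is attained with radius $C_q=(m\theta_q)^{-1/4}$.*

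**Corollary 2** (Price of serving all quantiles). *We have*
$$\inf_{\mathcal A}\ \sup_{q\in[q_0,1]}\frac{U_q(\mathcal A)}{U_q^*}=\widetilde\Theta(m^{1/7}),$$
*and radius $C=m^{-3/7}$ attains this order. Moreover, if $U_{q_0}(\mathcal A)\le K/M$ for some $K\ge1$, then $U_1(\mathcal A)\ge\Omega(\sqrt{m/K}/M)$.*

**Corollary 3** (Constant radii suffice). *Let $d\ge kM$. For every protocol $\mathcal A$, there is $C\in(0,1]$ such that*
$$T_{\mathcal G_C}(r)\le O(\Lambda)\,T_{\mathcal A}(r)\qquad\text{for all }r\in(0,c].$$

**Remark 1** (Comparison with known utility bounds). For $P=k=1$, Corollary 1 gives $U_1^*=\widetilde\Theta(\min\{d,n\varepsilon\}^{1/3}/(n\varepsilon))$. For $d\le n\varepsilon$, this improves on the rate of Arora et al. by a factor $\min\{d^{1/6},(n\varepsilon/d)^{1/3}\}$, up to logarithms. For $d\ge n\varepsilon$, it shows that their rate $(n\varepsilon)^{-2/3}$ is necessary even with noiseless labels. For $k=d$, it gives $U_1^*=\Omega(\epsilon_{\rm util})$, which adds the dimension dependence to the approximate-DP lower bound of Asi et al.

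**Remark 2** (Relation to adaptive clipping). The optimal radius satisfies $C_q^2=\widetilde\Theta((M/m)U_q^*)$. For $d\ge kM$, it is thus of the order of the optimal root-mean-square residual, which agrees with the scale chosen by Fukami et al. This compares worst-case rates and is not a convergence theorem for their algorithm. Likewise, Corollary 3 leaves room for adaptivity to help on easier datasets.

**Remark 3** (Lipschitz losses). Replace $\rho_z^2/2$ by the Huber loss that equals $\rho_z-1/2$ for $\rho_z\ge1$. It is convex, smooth and Lipschitz, as Fukami et al. assume. It is no larger than $\ell_z$ and agrees with it at the thresholds of Theorem 3. Hence all three corollaries remain valid for it.

## 5 Conclusion

For interpolating least squares, privacy forces a choice between the typical record and the poorly fitted ones. The clipping radius makes that choice optimally: $m^{-1/3}$ for the full loss, order $m^{-1/2}$ at level $q_0$, and $m^{-3/7}$ for the best compromise. Our upper bounds use the quadratic structure of the loss, and our lower bounds concern protocols that output a parameter vector. We have not determined $U_q^*$ below $q_0$ or the exact powers of $\log(1/\delta)$.

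## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Arora, Bassily, Guzmán, Menart, Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014, 2022.
- Asi, Chadha, Cheng, Duchi. Private optimization in the interpolation regime: faster rates and hardness results. arXiv:2210.17070, 2022.
- Barnes, Chen, Özgür. Fisher information under local differential privacy. IEEE JSAIT, 2020.
- Brown, Dvijotham, Evans, Liu, Smith, Thakurta. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. arXiv:2402.13531, 2024.
- Bun, Nissim, Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Cai, Chakraborty, Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
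- Chen, Li, Rakhlin, Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- Das, Kale, Xu, Zhang, Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. ICML, 2023.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- Dwork, Smith, Steinke, Ullman, Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- Fukami, Murata, Niwa. Adaptive clipping for differential private federated learning in interpolation regimes. TMLR, 2025.
- Ghazi, Kumar, Manurangsi, Nguyen. Robust and private learning of halfspaces. AISTATS, 2021.
- Liu, Chang, Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.
- Lowy, Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR, 2023.
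- Mironov. Rényi differential privacy. CSF, 2017.
- Song, Steinke, Thakkar, Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- Varshney, Thakurta, Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686, 2022.

## A Preliminary

**Gaussian estimates.** If $Z\in\mathbb R^k$ is centered Gaussian with covariance at most $s^2I$, then
$$\mathbb P\big(\|Z\|>s(\sqrt k+t)\big)\le e^{-t^2/2},\qquad\mathbb E\|Z\|^4\le3s^4k^2.\tag{1}$$
An $h\times h$ matrix $G$ with independent $N(0,1/h)$ entries has $\mathbb E\|G\|\le2$ (Davidson & Szarek, 2001). The Gaussian Poincaré inequality gives $\mathrm{Var}\|G\|\le1/h$, so $\mathbb E\|G\|^2\le5$.

**Hellinger distance.** Let $\mathrm H^2(\mathbb P,\mathbb Q):=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. By Cauchy–Schwarz, the total variation distance is at most $\mathrm H$, and
$$|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le\mathrm H(\mathbb P,\mathbb Q)\,\big(2\mathbb E_{\mathbb P}\varphi^2+2\mathbb E_{\mathbb Q}\varphi^2\big)^{1/2}.\tag{2}$$

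**Conditional independence.** If the speakers' inputs, including coins and latent variables, are independent, they remain independent given $\Pi$. This follows by induction, since each message changes only the conditional law of its speaker's input.

## B DP Guarantee Analysis

**Proof of Theorem 1.** We use three facts about Rényi DP (Mironov, 2017):

- Gaussian noise of variance $s^2$ at sensitivity $\Delta$ is $(a,a\Delta^2/(2s^2))$-RDP.
- The second parameters add under adaptive composition.
- $(a,\varepsilon')$-RDP implies $(\varepsilon'+\Lambda/(a-1),\delta)$-DP.

The case $R=0$ is trivial. Otherwise, given the past, changing a record affects one message per round, with sensitivity $2C/n_{\rm loc}$. The transcript is therefore $(a,a\varepsilon^2/(9\Lambda))$-RDP. Choosing $a=1+3\Lambda/\varepsilon$ gives the privacy parameter $\varepsilon^2/(9\Lambda)+2\varepsilon/3\le\varepsilon$. ∎

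## C Utility Analysis

Let $\psi(s)=s^2$ for $0\le s\le C$ and $\psi(s)=2Cs-C^2$ for $s\ge C$. This function is convex and increasing, and
$$\min\{s^2,Cs\}\le\psi(s)\le\min\{s^2,2Cs\}.$$

**Lemma 1.** *Let $\|A\|\le1$ and $a,a'\in\mathbb R^k$ with $\|a'\|\le C/4$. Put $\lambda=\min\{1,C/\|A^\top a\|\}$, $\phi=\lambda a-a'$ and $\Delta=a-a'$. Then*
$$\langle\phi,\Delta\rangle\ge\tfrac14\|\phi\|^2,\qquad\langle\phi,\Delta\rangle\ge\tfrac15\psi(\|\Delta\|).$$

*Proof.* If $\lambda=1$, then $\phi=\Delta$ and both claims hold. Otherwise $\lambda\|a\|\ge C\ge4\|a'\|$, so
$$\langle\phi,\Delta\rangle\ge\lambda\|a\|^2-2\|a\|\|a'\|\ge\tfrac12\lambda\|a\|^2.$$
The claims follow from $\|\phi\|^2\le\frac{25}{16}\lambda\|a\|^2$ and $\psi(\|\Delta\|)\le2C\|\Delta\|\le\frac52\lambda\|a\|^2$. ∎

**Proof of Theorem 2.**

*The reference run.* Let $\Sigma=\frac1n\sum_zA_z^\top A_z$, so that $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le k$. The noise in one update is $\xi_t:=\frac1{4P}\sum_p\xi_t^{(p)}\sim N(0,s^2I)$, where
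$$s^2=\frac{9R\Lambda C^2}{8kM^2}.$$
Define $u_0=0$ and $u_{t+1}=(I-\Sigma/4)u_t-\xi_t$. For $t\le R$, the vector $u_t$ is centered Gaussian with covariance $s^2\sum_{i<t}(I-\Sigma/4)^{2i}\preceq Rs^2I$.

Each eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda\sum_{i<t}(1-\lambda/4)^{2i}\le\min\{R\lambda,4\}$. Hence
$$\mathbb E\,u_t^\top\Sigma u_t\le s^2\min\{Rk,4d\}\le C^2m/M.\tag{3}$$

Let $\mathcal E$ be the event that $\|A_zu_t\|\le C/4$ for all $z\in D$ and $t\le R$. We have
$$s\sqrt R\,(\sqrt k+4\sqrt\Lambda)\le5s\sqrt{Rk\Lambda}=5\sqrt{9/8}\;R\Lambda C/M\le C/4.$$
By (1) and a union bound, $\mathbb P(\mathcal E^c)\le nR\delta^8\le n^{-6}$.

*The difference of the runs.* Put $e_t=x_t-x_*-u_t$. Let $\phi_{z,t}$ be the vector $\phi$ of Lemma 1 for $A=A_z$, $a=A_z(x_t-x_*)$ and $a'=A_zu_t$. The corresponding $\Delta$ is $A_ze_t$. The noise cancels, leaving
$$e_{t+1}=e_t-\frac1{4n}\sum_zA_z^\top\phi_{z,t}.$$
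We use this formula to define $e_{R+1}$ as well. On $\mathcal E$, Jensen's inequality and Lemma 1 give, for $t\le R$,
$$\begin{aligned}\|e_{t+1}\|^2&\le\|e_t\|^2-\frac1{2n}\sum_z\langle\phi_{z,t},A_ze_t\rangle+\frac1{16n}\sum_z\|\phi_{z,t}\|^2\\&\le\|e_t\|^2-\frac1{20n}\sum_z\psi(\|A_ze_t\|).\end{aligned}$$
Let bars denote averages over $t=0,\dots,R$, so that $x^{\rm out}-x_*=\bar e+\bar u$. Since $\|e_0\|\le1$, telescoping and convexity show that on $\mathcal E$,
$$\|\bar e\|\le1,\qquad\frac1n\sum_z\psi(\|A_z\bar e\|)\le\frac{20}{R+1}\le\Psi:=\frac{440\Lambda}M.\tag{4}$$

*The tail.* On $\mathcal E$, a record with $\rho_z(x^{\rm out})>r\ge C$ has $\|A_z\bar e\|\ge3r/4$. It therefore has $\psi(\|A_z\bar e\|)\ge Cr/2$. Thus $T_{\mathcal G_C}(r)\le2\Psi/(Cr)+n^{-6}$, which proves the first claim.

*The trimmed loss.* Put
$$\ell=\min\Big\{1,\ \max\Big\{C,\frac{\Psi}{C(1-q)}\Big\}\Big\},$$
with $\ell=1$ when $q=1$. On $\mathcal E$, (4) and Markov's inequality show that at least $\lceil qn\rceil$ records have $\|A_z\bar e\|\le\ell$. Each of these satisfies $\|A_z\bar e\|^2\le(\ell/C)\psi(\|A_z\bar e\|)$. Since $q\ge1/2$, on $\mathcal E$ we obtain
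$$f_q(x^{\rm out})\le2\Psi\min\Big\{\frac1C,\ 1+\frac\Psi{C^2(1-q)}\Big\}+2\bar u^\top\Sigma\bar u.$$
By (3) and convexity, the last term has expectation at most $2C^2m/M$.

It remains to treat $\mathcal E^c$. We always have $\rho_z(x_t)\le1+R/4+\|A_z\sum_{i<t}\xi_i\|$. By (1), the $L^4$ norm of $\rho_z(x^{\rm out})$ is at most $2+R/4\le3M$. Cauchy–Schwarz then gives $\mathbb E[f_1(x^{\rm out})1_{\mathcal E^c}]\le5M^2n^{-3}\le5/M$. As $f_q\le f_1$, the second claim follows. ∎

## D Lower Bound Analysis

### D.1 Removing One Equation

The next lemma says that the transcript barely changes when one row of a rare record is suppressed at all clients.

**Lemma 2.** *Fix a record $z$, a distribution $\nu$ on records and $\alpha\in(0,1)$. For $\vartheta\in[0,\pi/2]^k$, draw the $n$ records independently as follows.*

- *With probability $1-\alpha$, sample from $\nu$.*
- *With probability $\alpha$, take $z$ and independently keep each row $l$, with its label, with probability $\sin^2\vartheta_l$. Set the other rows and labels to zero.*

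*Let $\mathbb P_\vartheta$ be the law of the transcript, and let $\vartheta^{l}$ be $\vartheta$ with coordinate $l$ set to zero. For uniformly distributed $\vartheta$,*
$$\frac1k\sum_{l=1}^k\mathbb E\,\mathrm H^2(\mathbb P_\vartheta,\mathbb P_{\vartheta^l})\le32\big(\alpha^2M^2+\alpha Pn_{\rm loc}^2\delta\big).$$

*Proof.* Give position $i$ of the dataset a latent variable $\chi_i\in\{\perp\}\cup\{0,1\}^k$. It equals $\perp$ in the first case and the mask of kept rows in the second.

The law $\mathbb P_\vartheta$ is a finite mixture of fixed laws. Let $\pi_\vartheta$ be its density with respect to their sum. At each transcript, $\pi_\vartheta$ is continuous on the closed cube. On the open cube it is either identically zero or positive and smooth.

Fix $\vartheta$ in the open cube and write $\pi=\pi_\vartheta$. The score $S(\chi_i)\in\mathbb R^k$ is zero if $\chi_i=\perp$. Otherwise its $l$-th coordinate is $2\cot\vartheta_l$ if row $l$ is kept and $-2\tan\vartheta_l$ if not. Given $\chi_i\ne\perp$, it has mean zero and covariance $4I$. Therefore
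$$\mathbb E\|S\|^2=4\alpha k,\qquad\mathbb E|\langle V,S\rangle|\le2\alpha\|V\|\quad\text{for every fixed }V.$$

Differentiating the mixture gives $\nabla_\vartheta\log\pi=\sum_pV_p$, where
$$V_p:=\mathbb E\Big[\sum_{i\in D_p}S(\chi_i)\,\Big|\,\Pi\Big].$$
For $p\ne p'$, conditional independence shows that $\mathbb E\langle V_p,V_{p'}\rangle$ equals the expected inner product of the two clients' score sums. These sums are independent and centered, so this is zero.

Fix a position $i$ of client $p$, and let $\pi^\chi$ be the transcript density given $\chi_i=\chi$. Define
$$\eta^\chi:=(\pi^\chi-e^\varepsilon\pi)_++(e^{-\varepsilon}\pi-\pi^\chi)_+.$$
The datasets behind $\pi^\chi$ and $\pi$ can be coupled to differ in one record, so privacy gives $\int\eta^\chi\le2\delta$. Also $\eta^\chi\le\pi^\chi+\pi$ and $|\pi^\chi-\pi|\le2\varepsilon\pi+\eta^\chi$. Using $\mathbb ES=0$ and Cauchy–Schwarz,
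$$\begin{aligned}\mathbb E\langle V_p,S(\chi_i)\rangle&=\mathbb E_\chi\int\langle V_p,S(\chi)\rangle(\pi^\chi-\pi)\\&\le4\varepsilon\alpha\,\mathbb E\|V_p\|+\Big(\mathbb E_\chi\|S(\chi)\|^2\!\int\eta^\chi\Big)^{1/2}\Big(\mathbb E_\chi\!\int\|V_p\|^2\eta^\chi\Big)^{1/2}\\&\le4\big(\varepsilon\alpha+\sqrt{\alpha k\delta}\big)\big(\mathbb E\|V_p\|^2\big)^{1/2}.\end{aligned}$$
Summed over the positions of client $p$, the left side equals $\mathbb E\|V_p\|^2$. Hence $\mathbb E\|V_p\|^2\le32n_{\rm loc}^2(\varepsilon^2\alpha^2+\alpha k\delta)$.

Writing $I_l(\vartheta)=\mathbb E(\partial_l\log\pi_\vartheta)^2$, we conclude that
$$\sum_lI_l(\vartheta)=\sum_p\mathbb E\|V_p\|^2\le32k\big(\alpha^2M^2+\alpha Pn_{\rm loc}^2\delta\big).$$
Finally, integrate $\partial_l\sqrt{\pi_\vartheta}$ along coordinate $l$, whose range has length less than $2$. Since $\int(\partial_l\sqrt{\pi_\vartheta})^2=I_l/4$, Cauchy–Schwarz bounds $\mathrm H^2(\mathbb P_\vartheta,\mathbb P_{\vartheta^l})$ by the average of $I_l$ over that coordinate. Averaging over the other coordinates and over $l$ proves the lemma. ∎

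### D.2 Proof of Theorem 3

Assume first that $m\ge384$. Set
$$h=\lfloor m/3\rfloor,\qquad\kappa_i=r_i/8,\qquad b=\frac1{32\sqrt k},\qquad\gamma=2^{-10},$$
$$\alpha_0=\frac\gamma M,\qquad\alpha_1=\frac\gamma M\min\Big\{1,\frac1{hr_0r_1}\Big\}.$$
Then $h\ge128$ and $h\alpha_i\ge\gamma\beta_i/4$.

**Step 1: the instance.** Let $J_0,J_1$ be disjoint index sets of size $h$, and put $J=J_0\cup J_1$. We use $3hk\le d$ coordinates, split into $k$ blocks. Write block $l$ of a parameter as $b\,(w_l,w'_l)$, with $w_l\in\mathbb R^h$ and $w'_l=(w'_{jl})_{j\in J}$.

For $j\in J$ and $l\in[k]$, draw the following independently, and call the whole collection $\omega$:
$$v_l,\ g_{jl}\sim N(0,I_h/h),\qquad s_{jl}\sim\mathrm{Unif}\{\pm1\},\qquad\vartheta_{jl}\sim\mathrm{Unif}[0,\pi/2].$$
Let $\lambda_j=0$ for $j\in J_0$ and $\lambda_j=\kappa_1$ for $j\in J_1$. Put $a_{jl}=\lambda_jv_l+g_{jl}$.

Row $l$ of the record $z_j$ is supported on block $l$. The row and its label are
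$$\frac{(a_{jl},\ s_{jl}\mathbf e_j)}{\sqrt{1+\|a_{jl}\|^2}}\qquad\text{and}\qquad\frac{b\lambda_j}{\sqrt{1+\|a_{jl}\|^2}},$$
where $\mathbf e_j$ is a standard basis vector. The rows of $z_j$ are orthonormal, so the record is admissible. The signed residual of row $(j,l)$ is $b\,\Delta_{jl}/\sqrt{1+\|a_{jl}\|^2}$, where
$$\Delta_{jl}=\lambda_j(\langle v_l,w_l\rangle-1)+\langle g_{jl},w_l\rangle+s_{jl}w'_{jl}.\tag{5}$$

Given $\omega$, draw the $n$ records independently. A record receives each index $j\in J_i$ with probability $\alpha_i$, and is then said to have *type* $i$. It equals $z_j$, with each row $l$ kept independently with probability $\sin^2\vartheta_{jl}$. With the remaining probability it is the zero record. This is well defined because $h(\alpha_0+\alpha_1)\le2\gamma$.

All equations hold at the point $x_*$ given by $w_l=v_l/\|v_l\|^2$ and $w'_{jl}=-s_{jl}\langle g_{jl},w_l\rangle$. Since $\mathbb E\|v_l\|^{-2}=h/(h-2)$,
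$$\mathbb E\|x_*\|^2=3b^2k\,\frac h{h-2}\le\frac1{256}.$$
So the event $\mathcal I=\{\|x_*\|\le1\}$ has probability at least $255/256$, and Assumption 1 holds on it.

From now on, $w_l,w'_l$ and $\Delta_{jl}$ refer to $x^{\rm out}$. Let $\mathbb P$ be the joint law of $(\omega,\Pi)$. Let $\mathbb Q_{jl}$ be the joint law when $\omega$ is drawn in the same way but row $(j,l)$ is never kept. Under $\mathbb Q_{jl}$, the variables $g_{jl},s_{jl},\vartheta_{jl}$ are independent of each other and of $(v_l,\Pi)$.

Put $\mathrm H_{jl}=\mathrm H(\mathbb P,\mathbb Q_{jl})$. Since $\alpha_i\ge\gamma/(hM)\ge\gamma/M^2$, Assumption 2 gives $\alpha_iPn_{\rm loc}^2\delta\le\alpha_i^2M^2$. Apply Lemma 2 conditionally on all of $\omega$ except $(\vartheta_{jl})_{l}$. This yields
$$\frac1k\sum_l\mathrm H_{jl}^2\le(8\alpha_iM)^2\le2^{-14}\qquad(j\in J_i).\tag{6}$$

**Step 2: a short vector cannot align with $v_l$.** Define the events
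$$E_{0,l}=\{\|w_l\|>\kappa_0\sqrt h\},\qquad E_{1,l}=\{\langle v_l,w_l\rangle<1/2\}.$$
Fix $l$. Let $\tilde w=w_l1_{E_{0,l}^c}$, $X_l=\langle v_l,\tilde w\rangle$ and $F(x)=\max\{-1,\min\{x,1\}\}$. Consider
$$\zeta=v_l-\kappa_1\sum_{j\in J_1}g_{jl}.$$
The vector $\zeta$ and the vectors $a_{jl}$ are jointly Gaussian, and $\zeta$ is uncorrelated with each $a_{jl}$. The data depend on the Gaussian variables only through the collection $a=(a_{jl'})_{j,l'}$. Hence $\zeta$ is independent of $(a,\Pi)$.

With $\Gamma=1+h\kappa_1^2$, we have
$$\zeta\sim N(0,\Gamma I_h/h),\qquad v_l=\Big(\zeta+\kappa_1\sum_{j\in J_1}a_{jl}\Big)\Big/\Gamma.$$
Gaussian integration by parts in $\zeta$, conditionally on $(a,\Pi)$, gives
$$\mathbb E[F(X_l)\langle\zeta,\tilde w\rangle]=\mathbb E[F'(X_l)\|\tilde w\|^2]/h\le\kappa_0^2.\tag{7}$$

Next let $\varphi_j=F(X_l)\langle g_{jl},\tilde w\rangle$ for $j\in J_1$. Under $\mathbb Q_{jl}$, it has mean zero and second moment at most $\kappa_0^2$. Under $\mathbb P$, let $G$ be the matrix with rows $g_{jl}$, $j\in J_1$. Then
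$$\sum_{j\in J_1}\mathbb E\varphi_j^2\le\kappa_0^2h\,\mathbb E\|G\|^2\le5\kappa_0^2h.$$
By (2) and Cauchy–Schwarz,
$$\sum_{j\in J_1}\mathbb E\varphi_j\le\kappa_0\sqrt{12h}\,\Big(\sum_{j\in J_1}\mathrm H_{jl}^2\Big)^{1/2}.\tag{8}$$

The definition of $\zeta$ gives $X_lF(X_l)=F(X_l)\langle\zeta,\tilde w\rangle+\kappa_1\sum_{j\in J_1}\varphi_j$. Combining (6)–(8) and averaging over $l$,
$$\frac1k\sum_l\mathbb E[X_lF(X_l)]\le\kappa_0^2+32\kappa_0\kappa_1h\alpha_1M\le\frac1{64}+\frac\gamma2\le\frac1{32}.$$
The product $X_lF(X_l)$ is nonnegative, and it is at least $1/4$ outside $E_{0,l}\cup E_{1,l}$. So these unions have average probability at least $7/8$. We may therefore fix $i\in\{0,1\}$ with
$$\frac1k\sum_l\mathbb P(E_{i,l})\ge\frac14.\tag{9}$$

**Step 3: many rows of type $i$ are violated.** Let $j\in J_i$. Work under $\mathbb Q_{jl}$, condition on $(v_l,\Pi)$, and suppose that $E_{i,l}$ occurs.

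- If $i=0$, then given $s_{jl}$, the variable $\Delta_{jl}$ is Gaussian with standard deviation greater than $\kappa_0$.
- If $i=1$, the first term of (5) is below $-\kappa_1/2$, and the sum of the other two is symmetric about zero.

In both cases $|\Delta_{jl}|\ge\kappa_i/2$ with conditional probability at least $1/2$. Independently, $\sin^2\vartheta_{jl}$ has mean $1/2$. Changing measure twice gives
$$\mathbb E_{\mathbb P}\big[\sin^2\vartheta_{jl}\,1\{|\Delta_{jl}|\ge\kappa_i/2\}\big]\ge\tfrac14\mathbb Q_{jl}(E_{i,l})-\mathrm H_{jl}\ge\tfrac14\mathbb P(E_{i,l})-2\mathrm H_{jl}.$$
By (6) and (9), the average of the right side over $j\in J_i$ and $l\in[k]$ is at least $3/64$. Chebyshev's inequality for a chi-squared variable gives $\mathbb P(\|a_{jl}\|^2>3)\le2/h\le1/64$.

Given $\omega$, draw a fresh record $z'$ of type $i$, independently of the run. Let $Y$ be the fraction of its $k$ rows that are kept and have absolute residual at least $b\kappa_i/4$ at $x^{\rm out}$. The last two estimates show that
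$$\mathbb EY\ge1/32.\tag{10}$$

**Step 4: passing to the training records.** Since $Y\le1$, (10) implies $\mathbb P(Y>1/64)\ge1/64$. On this event,
$$\rho_{z'}(x^{\rm out})>\frac{b\kappa_i}4\cdot\frac{\sqrt k}8=2^{-13}r_i.$$
So with probability at least $3/256$, this inequality and $\mathcal I$ hold together.

Now put $z'$ into any fixed position of the dataset before running the protocol. Applying privacy conditionally on $(\omega,D,z')$, the same event has probability at least $e^{-1}(3/256-\delta)\ge2^{-9}$. Jointly with $\omega$, the modified dataset has the law of $D$ conditioned on that position having type $i$.

Let $\Phi$ be $1_{\mathcal I}$ times the number of training records of type $i$ with residual above $2^{-13}r_i$. The number of type-$i$ records is binomial with mean $\mu=nh\alpha_i\ge\gamma$. Therefore
$$\mathbb E\Phi\ge2^{-9}\mu,\qquad\mathbb E\Phi^2\le\mu^2+\mu\le2\mu^2/\gamma.$$
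The Paley–Zygmund inequality gives $\mathbb P(\Phi\ge2^{-10}\mu)\ge2^{-21}\gamma$.

On this event the dataset satisfies Assumption 1. By averaging over $D$, some fixed dataset satisfying Assumption 1 has at least $2^{-10}\mu$ residuals above $2^{-13}r_i$ with probability at least $2^{-21}\gamma$. Since $\mu\ge\gamma\beta_in/4$, the theorem follows for $m\ge384$.

**Step 5: the case $m<384$.** Use a single index, of type $1$, with $\alpha_1=\gamma/M$. Let row $l$ be $s_l\mathbf e_l$ with label $b\kappa_1$, where the signs and masks are random as before. Assumption 1 always holds, and so does (6).

When row $l$ is never kept, its residual $s_lx^{\rm out}_l-b\kappa_1$ has absolute value at least $b\kappa_1$ with probability at least $1/2$. Hence $\mathbb EY\ge1/4-2^{-7}$, which implies (10). Step 4 now applies with $\mu=n\gamma/M\ge\max\{\gamma,\gamma\beta_1n/384\}$. ∎

## E Proofs of the Corollaries

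Suppose that alternative $i$ of Theorem 3 holds and that $1-q\le c\beta_i/2$. With probability at least $c$, trimming leaves at least $c\beta_in/2$ records whose loss exceeds $c^2r_i^2/2$. Hence
$$U_q(\mathcal A)\ge c^4\beta_ir_i^2/4.\tag{11}$$

**Proof of Corollary 1.** For the lower bound, let $\theta=\min\{m,2\theta_q/c\}$, which lies in $[m^{1/3},m]$. Choose
$$r_0=(m\theta)^{-1/4},\qquad r_1=(m/\theta^3)^{1/4}.$$
Both are at most $1$. We have $\beta_1=\theta/M\le\beta_0$ and $1-q\le c\beta_1/2$. Moreover,
$$\beta_0r_0^2=\beta_1r_1^2=\sqrt{m/\theta}\,/M.$$
So (11) gives the claim for either value of $i$.

For the upper bound, use Theorem 2 with $C=C_q$. Since $\theta_q\le m$, we have $1\le C^2m=\sqrt{m/\theta_q}$. If $\theta_q=m^{1/3}$, the first entry of the minimum also equals $\sqrt{m/\theta_q}$. Otherwise the second entry does. ∎

**Proof of Corollary 2.** Apply Theorem 3 with $r_0=m^{-3/7}$ and $r_1=1$, so that $\beta_1=m^{3/7}/M$.

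- If $i=0$, take $q=q_0$. Then (11) gives $U_q(\mathcal A)=\Omega(m^{1/7}/M)$, whereas $U_q^*=\widetilde O(1/M)$.
- If $i=1$, take $1-q=c\beta_1/2$. Then $U_q(\mathcal A)=\Omega(m^{3/7}/M)$, whereas $U_q^*=\widetilde O(m^{2/7}/M)$.

In both cases the ratio is $\widetilde\Omega(m^{1/7})$.

Conversely, use Theorem 2 with $C=m^{-3/7}$. We check that each term in the bracket is at most $m^{1/7}\sqrt{m/\theta_q}$. This is clear for $1$ and for $C^2m=m^{1/7}$. If $\theta_q=(1-q)M$, the minimum is at most the geometric mean of its entries, which is
$$C^{-3/2}\theta_q^{-1/2}=m^{1/7}\sqrt{m/\theta_q}.$$
If $\theta_q=m^{1/3}$, the minimum is at most $1/C=m^{3/7}\le m^{1/7}m^{1/3}$.

For the last assertion, put $r_1=1$ and $r_0^2=8K/(c^4m)$. If $r_0>1$, then $m/K=O(1)$ and Corollary 1 suffices. Otherwise, alternative $i=0$ would give $U_{q_0}(\mathcal A)\ge2K/M$ by (11), contrary to the hypothesis. So $i=1$, and (11) gives
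$$U_1(\mathcal A)\ge\frac{c^4}{4M}\min\{m,1/r_0\}=\Omega\big(\sqrt{m/K}/M\big).\qquad∎$$

**Proof of Corollary 3.** Here $m=M$. For $r_0,r_1\in(0,c]$, Theorem 3 applied at $r_0/c$ and $r_1/c$ shows that
$$T_{\mathcal A}(r_0)\ge c^2\qquad\text{or}\qquad T_{\mathcal A}(r_1)\ge c^4\min\Big\{1,\frac1{r_0r_1M}\Big\}.$$
Let $\mathcal R=\{r\in(0,c]:T_{\mathcal A}(r)<c^4\}$. Outside $\mathcal R$ the claim holds for any $C$, because $T_{\mathcal G_C}\le1$. We may thus assume that $\mathcal R$ is nonempty.

For $r_0\in\mathcal R$, the second alternative holds for every $r_1\in(0,c]$. Taking $r_1=r_0$ shows that $r_0^2M>1$. Set $C=\inf\mathcal R\ge M^{-1/2}$, and let $r_0$ tend to $C$ within $\mathcal R$. This gives $T_{\mathcal A}(r)\ge c^4/(CrM)$ for all $r\in\mathcal R$. The tail bound of Theorem 2 completes the proof. ∎
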